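\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def \pr {\mathbf{Pr}}
\def \E  {\mathbf{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Changing the Arrival Rate - A Short Proof of the QoE Trade-offs for Streaming with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a media file whose packets arrive as a Poisson process and are played at a constant rate. ParandehGheibi, M\'edard, Shakkottai and Ozdaglar gave upper and lower bounds on the least initial buffering that keeps the probability of an interruption at most $\epsilon$. We give a short proof of their achievability and converse theorems under the same hypotheses. In particular, when the arrival rate does not exceed the play rate, the converse assumes that $\epsilon\le 1/16$ and that the file size is at least a rate-dependent constant times $\log(1/\epsilon)$. All the bounds come from comparing Poisson probabilities at two arrival rates. The proof needs no martingales, auxiliary boundaries or quoted tail estimates. When the arrival rate exceeds the play rate, it also gives a smaller error term in the converse.
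\end{abstract}

\section{Introduction}

A media player that receives packets at random times protects itself by storing some of them before it starts. A larger reserve makes a freeze less likely, but keeps the user waiting longer. These two costs are basic measures of Quality of user Experience (QoE).

ParandehGheibi, M\'edard, Shakkottai and Ozdaglar \cite{PMSO} quantified this trade-off for a file of $T$ packets that arrive as a Poisson process of rate $R$ and are played at rate one. For a fixed small interruption probability, the reserve needed is bounded in $T$ if $R>1$, of order $\sqrt T$ if $R=1$, and asymptotic to $(1-R)T$ if $R<1$. Their main result is a pair of theorems, achievability and converse, with bounds for finite $T$. The proof uses seven lemmas, Doob's maximal inequality, optional stopping, and Poisson estimates from \cite{Glynn,FoxGlynn}. Its longest part, the converse for $R\le1$, splits time into two periods and confines the buffer below a moving boundary in each.

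The objective of this paper is to prove both theorems by one elementary device, a change of the arrival rate. Applied at the time when the buffer empties, it gives an identity that yields both upper bounds and the converse for $R>1$. Applied at time $T$, it turns a rare shortage of packets into an event of probability about one half. One use of the Cauchy--Schwarz inequality then gives the converse for $R\le1$, with the constants $\frac12$ and $\frac1{16}$ of \cite{PMSO}. The only limit theorems we need are the law of large numbers and the central limit theorem at the mean.

Several works treat the same or similar models. The authors of \cite{PMSO} consider further channel models in \cite{JSAC}; our comparisons refer to the proof in \cite{PMSO}, as we have not checked the proofs in \cite{JSAC}. Xu et al.\ \cite{Xu} use the ballot theorem to write the interruption probability as an exact sum. Closest to our argument, Combes, Sidi and Elayoubi \cite{Combes} obtain a converse for multipath streaming by looking only at the last deadline, and an achievability bound from Doob's inequality and a quadratic bound on a cumulant generating function. We also use the last deadline and a quadratic bound. Their explicit converse is a limit at a fixed probability level, whereas the one needed here must hold for probabilities exponentially small in $T$.

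The tools themselves are classical. Lemma~\ref{rate_lemma} is a case of Wald's likelihood ratio identity \cite{Siegmund}, and its use for finite horizons is familiar from ruin theory \cite{AA}. Inequality (\ref{cs}) is a weak form of the Hammersley--Chapman--Robbins inequality \cite{Hammersley,CR}. Related lower bounds on tails, by H\"older's inequality and by exponential tilting, appear in \cite{JW,ZZ}. Our contribution is the short derivation of the full theorems of \cite{PMSO} from these tools, both of which we prove below.

\section{System Model and QoE Metrics}

We use the model of \cite{PMSO}, where random linear coding justifies merging the useful packets from all servers into one stream. The file has size $T>0$, and playback starts with $D\ge0$ packets in the buffer; $D$ need not be an integer. Further packets arrive as a right-continuous Poisson process $A(t)$ of rate $R\ge0$, so the buffer size is
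\[
Q(t)=D+A(t)-t .
\]
The buffer empties at time $\tau_e$ and the download ends at time $\tau_f$, where
\begin{align*}
\tau_e&=\inf\{t\ge0: Q(t)\le0\},\\
\tau_f&=\inf\{t\ge0: Q(t)\ge T-t\}.
\end{align*}
The QoE metrics are $D$ and the interruption probability $p(D)=\pr\{\tau_e<\tau_f\}$.

We can eliminate $\tau_f$ at once. Since $Q$ has no downward jumps, $Q(\tau_e)=0$ whenever $\tau_e$ is finite, that is,
\begin{equation}\label{hit}
D+A(\tau_e)=\tau_e .
\end{equation}
Also, $t<\tau_f$ if and only if $D+A(t)<T$. Therefore
\begin{equation}\label{p_eq}
p(D)=\pr\{\tau_e<T\}.
\end{equation}

\section{Optimal QoE Trade-offs}

For $0<\epsilon<1$, write $L=\log(1/\epsilon)$. The quantity to be bounded is\footnote{The minimum exists. By (\ref{hit}), $\tau_e<T$ if and only if $A(D+k)\le k$ for some integer $0\le k<T-D$. Hence $p$ is right-continuous and $p(T)=0$.}
\[
D^*(\epsilon)=\min\{D\ge0: p(D)\le\epsilon\}.
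\]
Let
\[
\gamma(r)=r+R(e^{-r}-1),
\]
and let $\bar r=\bar r(R)$ be the largest root of $\gamma$. The function $\gamma$ is convex, with $\gamma(0)=0$, $\gamma'(0)=1-R$ and $\gamma(r)\to\infty$ as $r\to\infty$, and it is strictly convex for $R>0$. Thus $\bar r>0$ if $R>1$. If $R\le1$ then $\bar r=0$, and we read $L/\bar r$ as $+\infty$. For $r\ge0$, the inequality $e^{-r}\le1-r+r^2/2$ gives
\begin{equation}\label{quad}
\gamma(r)\le g(r):=r\Big(1-R+\frac{Rr}{2}\Big).
\end{equation}

We need two lemmas. Let $Z_\lambda$ denote a Poisson random variable with mean $\lambda$. Both lemmas rest on the ratio
\begin{equation}\label{ratio}
\frac{\pr\{Z_\mu=k\}}{\pr\{Z_\lambda=k\}}
=\Big(\frac\mu\lambda\Big)^k e^{\lambda-\mu},\qquad \lambda,\mu>0 .
\end{equation}
We write $\pr_S$ for probabilities when the arrival rate is $S$ in place of $R$.

\begin{lemma}\label{rate_lemma}
Let $R>0$, $r\ge0$ and $S=Re^{-r}$. Then
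\[
\E\big[e^{-\gamma(r)\tau_e};\,\tau_e<\infty\big]
=e^{-rD}\,\pr_S\{\tau_e<\infty\}\le e^{-rD}.
\]
\end{lemma}

\begin{proof}
If $D=0$ then $\tau_e=0$ and the claim is clear, so let $D>0$. By (\ref{hit}), each finite value of $\tau_e$ has the form $t=D+k$ with $k\ge0$ an integer, and $\tau_e=t$ forces $A(t)=k$. The event $\{\tau_e=t\}$ depends only on the arrivals in $[0,t]$. Given $A(t)=k$, these are $k$ independent uniform points, whatever the rate. Hence, by (\ref{ratio}),
\begin{align*}
\pr_S\{\tau_e=t\}&=e^{-rk+(R-S)t}\,\pr\{\tau_e=t\}\\
&=e^{rD-\gamma(r)t}\,\pr\{\tau_e=t\}.
\end{align*}
Summing over $k$ gives the result.
\end{proof}

\begin{lemma}\label{tail_lemma}
There is an absolute constant $c$ such that, for all $0<\epsilon\le\frac1{16}$ and $\lambda\ge cL$,
\[
\pr\big\{Z_\lambda<\lambda-\sqrt{\lambda L/2}\big\}>\epsilon .
\]
\end{lemma}

\begin{proof}
For $\mu>0$, let $W=(\mu/\lambda)^{Z_\lambda}e^{\lambda-\mu}$. From $\E[s^{Z_\lambda}]=e^{\lambda(s-1)}$ we get $\E[W]=1$ and $\E[W^2]=e^{(\lambda-\mu)^2/\lambda}$. Let $B$ be any set with $\pr\{Z_\lambda\in B\}\le\epsilon$. By (\ref{ratio}) and the Cauchy--Schwarz inequality,
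\begin{align}
\pr\{Z_\mu\in B\}&=\pr\{Z_\lambda\in B\}+\E[W-1;\,Z_\lambda\in B]\nonumber\\
&\le\epsilon+\sqrt{\epsilon\big(e^{(\lambda-\mu)^2/\lambda}-1\big)}.\label{cs}
\end{align}

Now take $\mu=\lambda-\sqrt{\lambda L/2}$, so that $e^{(\lambda-\mu)^2/\lambda}=\epsilon^{-1/2}$. If $c\ge2$ then $\mu\ge\lambda/2\ge c$, because $L\ge\log16>2$. Suppose that $\pr\{Z_\lambda<\mu\}\le\epsilon$. Since $x-x^2$ increases on $[0,\frac14]$, (\ref{cs}) gives
\[
\pr\{Z_\mu<\mu\}\le\epsilon+\sqrt{\sqrt\epsilon-\epsilon}
\le\frac{1+\sqrt{48}}{16}<\frac12 .
\]
But $\pr\{Z_m<m\}\to\frac12$ as $m\to\infty$ by the central limit theorem. We may therefore fix $c\ge2$ so that this probability exceeds $(1+\sqrt{48})/16$ for all real $m\ge c$, and we have a contradiction.
\end{proof}

We first give sufficient conditions on the initial buffer size. The following is Theorem~1 of \cite{PMSO}.

\begin{theorem}\label{ub_thm}
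\emph{[Achievability]} Let $T>0$ and $0<\epsilon<1$.
\begin{description}
\item[(a)] If $R>1$, then $D^*(\epsilon)\le L/\bar r$.
\item[(b)] If $0\le R\le1+\sqrt{L/(2T)}$, then
\[
D^*(\epsilon)\le\min\big\{L/\bar r,\ T(1-R)+\sqrt{2TRL}\big\}.
\]
\end{description}
\end{theorem}

\begin{proof}
If $R=0$ then $\tau_e=D$ and $D^*(\epsilon)=T$, as required. So let $R>0$. Take any $r>0$ and $\theta\ge\max\{\gamma(r),0\}$. On $\{\tau_e<T\}$ we have $e^{-\gamma(r)\tau_e}\ge e^{-\theta T}$, so (\ref{p_eq}) and Lemma~\ref{rate_lemma} give $p(D)\le e^{\theta T-rD}$. Hence
\begin{equation}\label{ub}
D^*(\epsilon)\le\frac{L+\theta T}{r}.
\end{equation}

\emph{Part (a):} Take $r=\bar r$ and $\theta=0$.

\emph{Part (b):} Take $r=\sqrt{2L/(RT)}$ and $\theta=g(r)$. Then $\theta\ge\gamma(r)$ by (\ref{quad}), and
\[
\theta/r=1-R+\sqrt{RL/(2T)}\ge0 .
\]
The last inequality is clear for $R\le1$, and follows from the hypothesis for $R>1$. The right side of (\ref{ub}) is now $T(1-R)+\sqrt{2TRL}$. The other term of the minimum is infinite for $R\le1$, and is given by part (a) otherwise.
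\end{proof}

We turn to necessary conditions. The following is Theorem~2 of \cite{PMSO}, with a sharper bound added in the first line of (a).

\begin{theorem}\label{lb_thm}
\emph{[Converse]} Let $T>0$ and $0<\epsilon<1$.
\begin{description}
\item[(a)] If $R>1$, then
\begin{align*}
D^*(\epsilon)&\ge-\frac1{\bar r}\log\Big(\epsilon+e^{-\frac{(R-1)^2}{2R}T}\Big)\\
&\ge-\frac1{\bar r}\log\Big(\epsilon+2e^{-\frac{(R-1)^2}{4(R+1)}T}\Big).
\end{align*}
\item[(b)] For each $0\le R\le1$ there is a constant $C$, depending only on $R$, such that if $\epsilon\le\frac1{16}$ and $T\ge CL$, then
\[
D^*(\epsilon)\ge T(1-R)+\tfrac12\sqrt{2TRL}.
\]
\end{description}
\end{theorem}

\begin{proof}
\emph{Part (a):} We apply Lemma~\ref{rate_lemma} twice. First take $r=\bar r$. The equation $\gamma(\bar r)=0$ gives $S=\bar r/(e^{\bar r}-1)<1$. At this rate $Q(t)\to-\infty$ almost surely by the law of large numbers, so $\pr_S\{\tau_e<\infty\}=1$. The lemma then reads
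\[
\pr\{\tau_e<\infty\}=e^{-\bar rD}.
\]
Next take $r=(R-1)/R$. By (\ref{quad}), $\gamma(r)\le-\beta$, where $\beta=(R-1)^2/(2R)$. The lemma now gives
\[
e^{\beta T}\,\pr\{T\le\tau_e<\infty\}\le1 .
\]
By (\ref{p_eq}), these two relations imply
\[
p(D)\ge e^{-\bar rD}-e^{-\beta T}.
\]
Thus $p(D)\le\epsilon$ forces $e^{-\bar rD}\le\epsilon+e^{-\beta T}$, which is the first bound. The second follows from $2R\le4(R+1)$.

\emph{Part (b):} For $R=0$ both sides equal $T$. Otherwise let $C=c/R$, with $c$ as in Lemma~\ref{tail_lemma}, and let $D\le T(1-R)+\frac12\sqrt{2TRL}$. If $Q(T)<0$ then $\tau_e<T$, because $Q(\tau_e)=0$. By (\ref{p_eq}) and Lemma~\ref{tail_lemma} with $\lambda=RT$,
\begin{align*}
p(D)&\ge\pr\{A(T)<T-D\}\\
&\ge\pr\big\{A(T)<RT-\sqrt{RTL/2}\big\}>\epsilon .
\end{align*}
So no such $D$ meets the target.
\end{proof}

The tightness statement of \cite{PMSO} follows directly.

\begin{definition}
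A bound $\hat D$ on $D^*(\epsilon)$ is \emph{asymptotically tight} if $\hat D/D^*(\epsilon)\to1$ as $T\to\infty$, with $R$ and $\epsilon$ fixed.
\end{definition}

\begin{corollary}
The bounds in parts (a) of Theorems \ref{ub_thm} and \ref{lb_thm} are asymptotically tight for $R>1$. Those in parts (b) are asymptotically tight for $R<1$ and $\epsilon\le\frac1{16}$.
\end{corollary}

\begin{proof}
In the first case the upper and lower bounds all tend to $L/\bar r>0$. In the second case both are $T(1-R)+O(\sqrt T)$.
\end{proof}

For $R=1$, $\epsilon\le\frac1{16}$ and $T\ge cL$, the two theorems place $D^*(\epsilon)$ between $\frac12\sqrt{2TL}$ and $\sqrt{2TL}$.

\section{Conclusions}

We derived the buffering bounds of \cite{PMSO} from the ratio of two Poisson probabilities. The argument is short because the time at which the buffer empties determines the number of arrivals up to then. This removes the download time from the problem, and makes the likelihood ratio a function of the emptying time alone. For $R\le1$, the converse needs only the number of arrivals by time $T$ and the second moment of the same ratio.

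\appendix

The proofs above are complete without a numerical value for $c$. For readers who want one, we show that Lemma~\ref{tail_lemma} holds with $c=10^4$, so that $C=10^4/R$ works in Theorem~\ref{lb_thm}(b) for $0<R\le1$. This variant does not use the central limit theorem.

Let $\epsilon\le\frac1{16}$, $\lambda\ge10^4L$ and $\mu=\lambda-\sqrt{\lambda L/2}$. Let $k\ge1$ be the largest integer less than $\mu$. Since $k\ge\mu-1$,
\[
\frac{(\lambda-k)^2}{\lambda}-\frac L2
\le\sqrt{\frac{2L}\lambda}+\frac1\lambda<\frac1{65}<\log\frac{65}{64}.
\]
Suppose that $\pr\{Z_\lambda\le k\}\le\epsilon$. Then (\ref{cs}), with $k$ in place of $\mu$, gives
\[
\pr\{Z_k\le k\}<\epsilon+\sqrt{\tfrac{65}{64}\sqrt\epsilon-\epsilon}
\le\tfrac1{16}+\tfrac7{16}=\tfrac12 .
\]
This contradicts the classical inequality $\pr\{Z_k\le k\}\ge\frac12$ \cite{Teicher}, which can be proved as follows. Integration by parts gives $\pr\{Z_k\le k\}=\int_k^\infty f$, where $f(x)=x^ke^{-x}/k!$ is a probability density on $[0,\infty)$. For $0\le u<1$,
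\[
\log\frac{f(k+ku)}{f(k-ku)}=k\Big(\log\frac{1+u}{1-u}-2u\Big)\ge0 .
\]
Hence $\int_k^\infty f\ge\int_0^kf$, as required.

\end{document}
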